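\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{prf}[1][Proof]{\par\noindent\textbf{#1.}\ \rm}{\hfill$\Box$\par}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\begin{frontmatter}

\title{Robust Global Sensorless Position Control of Interior Permanent Magnet Synchronous Motors: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

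\begin{abstract}
Position observers for permanent magnet synchronous motors are built in order to control the rotor from electrical measurements alone. In this paper we determine when this can be done {\em exactly}, from {\em every} initial state of the motor and the controller, and {\em robustly} to small disturbances. We assume linear magnetics and known inductances, inertia and (positive) viscous friction. The resistance, the magnet flux and a constant load of either sign are unknown, within known compact sets. For controllers that use bounded voltages and keep the steady-state active flux away from zero, we prove that a smooth reference can be tracked {\em if and only if} it keeps moving, or the motor is salient and loaded. Under this condition we construct a finite-dimensional hybrid controller with global exponential convergence. Its probing signal may be arbitrarily weak and slow, and leaves no torque ripple. The key fact is that, apart from two explicit exceptions, a single voltage step reveals the whole state, including the magnet polarity, and the three unknown parameters.
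\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec1}

A {\em sensorless} drive controls an electrical motor without measuring its mechanical coordinates. For surface-mount permanent magnet synchronous motors (SPMSMs) the associated observer problem is well understood \cite{ORTetalcst,MALetal,BERPRAaut,BERPRA}. For interior, or salient, motors (IPMSMs), global designs were put forward by Ortega, Yi, Vukosavi\'c, Nam and Choi \cite{ORTetal}, and later in \cite{MALPRA,YIetal}. These are open-loop results. They assume that the motor already follows a bounded and sufficiently exciting trajectory, which is precisely what a controller fed with a wrong angle cannot promise. Two of the problems left open in \cite{ORTetal} are the analysis of the closed loop, and a rigorous treatment of probing at standstill and of the transition to higher speeds.

Much less is known in closed loop. For the SPMSM with unknown load, local exponential speed tracking is proved in \cite{TOMVER} under persistency of excitation (PE), and an asymptotically stable speed regulator is given in \cite{SHAetal}. In \cite{VERetal} position regulation with unknown resistance is achieved using a non-constant $d$-axis current, but the speed is measured. The torque controller of \cite{BOSetal} needs neither the resistance nor a mechanical model. It is regionally and practically stable, provided the speed stays away from zero. At low speed one resorts to high-frequency injection, whose analysis by averaging gives the angle approximately and, with linear magnetics, only modulo $\pi$ \cite{JEBetal,YIinj,SURetal}. We know of no result that guarantees global and exact sensorless position tracking down to zero speed, nor of one that says when this is possible.

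The purpose of this paper is to settle both questions, for a motor with linear magnetics and known inductances, inertia and positive friction, but with unknown resistance, magnet flux and constant load. Our contributions are the following.
\begin{itemize}
\item We prove that the current around {\em one voltage step} determines the state and the three parameters, globally and also to first order. The exceptions are a motor at rest with constant $q$-axis current, and two special directions of the step (Proposition~\ref{pro1}).
\item We construct a controller that converges exponentially from all initial conditions, with a linear gain from small disturbances, whenever the reference speed is PE or the motor is salient and loaded (Proposition~\ref{pro2}). Nothing is assumed about the closed-loop signals, and no averaging is used.
\item We show that, in all other cases, no controller with bounded voltage and non-vanishing steady-state active flux achieves robust global tracking (Section~\ref{sec5}).
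\end{itemize}

Several ingredients are borrowed. Reading the angle modulo $\pi$ from the slope of the current is the principle of the INFORM method \cite{SCH}; see also \cite{SURetal}. Shaping the injection so as to spare the torque is done in \cite{BOSetal,HOLetal}. Our local estimator is an extended Kalman filter with exponential forgetting, analyzed in the usual way; compare \cite{REIetal}. Combining an identification experiment with a local regulator is an old idea \cite{SON,PRITEE}. What makes this combination work here is Proposition~\ref{pro1}, which does not follow from local rank conditions such as those in \cite{KOTetal}.

The rest of the paper has the following structure. Section~\ref{sec2} gives the model and the control objective, and Section~\ref{sec3} the observability result. The main result and the controller are in Section~\ref{sec4}. Necessity is proved in Section~\ref{sec5}, and Section~\ref{sec6} discusses limitations and open questions.

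\begin{tcolorbox}
\begin{center}{\bf Nomenclature}\end{center}
\small
\renewcommand\arraystretch{1.2}
\begin{tabular}{ll}
$v,i,\lambda\in\mathbb{C}$ & Stator voltage, current and flux\\
$\theta,\omega$ & Electrical angle and speed\\
$c$ & Rotor axis, $c:=e^{j\theta}$\\
$R,\psi$ & Resistance and magnet flux\\
$L_d,L_q$ & $d$ and $q$-axis inductances\\
$L_0,L_s$ & $L_d-L_q$ and $(L_d+L_q)/2$\\
$\tau,\tau_L$ & Electromagnetic and load torque\\
$J,b$ & Inertia and viscous friction\\
$\bar z$ & Complex conjugate of $z$\\
$\|g\|_\sigma^{[s,t]}$ & $\sup_{s\le s'\le t}e^{-\sigma(t-s')}|g(s')|$\\
$C$ & A generic positive constant
\end{tabular}
\end{tcolorbox}

\section{Model and Problem Formulation}
\label{sec2}

We identify the stationary $\alpha\beta$ plane with $\mathbb{C}$. The constitutive relation of the motor is
\begin{equation}
\label{flux}
\lambda=\cL(\theta)i+\psi c,\qquad \cL(\theta)i:=L_s i+\tfrac{L_0}{2}c^2\,\bar i.
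\end{equation}
The real-linear map $\cL(\theta)$ is symmetric, with eigenvalues $L_d$ and $L_q$. The SPMSM is the case $L_0=0$. Writing $i=c(i_d+ji_q)$, the signed amplitude of the {\em active flux} $\lambda-L_qi$ and the torque are
$$
x:=\psi+L_0i_d,\qquad \tau:=\im(\bar\lambda i)=x\,i_q .
$$
With $p:=(R,\psi,\tau_L)$, the dynamics and the measurement are
\begin{equation}
\label{sys}
\begin{aligned}
\dot\lambda&=v-Ri+d_v, & \dot\theta&=\omega,\\
J\dot\omega&=\tau-b\omega-\tau_L+d_\tau, & \dot p&=d_p,\\
y&=i+d_i .
\end{aligned}
\end{equation}
The number of pole pairs is absorbed in $J$, $b$ and $\tau_L$. The piecewise continuous disturbance $d:=(d_v,d_\tau,d_p,d_i)$ represents inverter errors, torque perturbations, parameter drift and noise. Solutions with $d=0$ are called {\em nominal}. With $\xi:=(\lambda,\theta,\omega,p)\in\rea^7$ they satisfy
\begin{equation}
\label{nom}
\dot\xi=f(\xi)+Bv,\qquad i=h(\xi),
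\end{equation}
where $B$ is constant and $f,h$ are smooth and $2\pi$-periodic in $\theta$. Angles are compared modulo $2\pi$, unless otherwise stated.

\begin{assumption}\rm
\label{ass1}
The constants $L_d,L_q,J,b$ are positive and known. The vector $p$ stays in a known set
$$
\cP:=[R_{\min},R_{\max}]\times[\psi_{\min},\psi_{\max}]\times\cT,
$$
where $R_{\min},\psi_{\min}>0$, and $\cT=-\cT$ is compact and nonempty.
\end{assumption}

\begin{assumption}\rm
\label{ass2}
The reference $\theta^*:[0,\infty)\to\rea$ is known and its first four derivatives are bounded. We write $\omega^*:=\dot\theta^*$ and $\tau^*:=J\dot\omega^*+b\omega^*+\tau_L$.
\end{assumption}

A {\em controller} is any causal system with an internal state, input $y$ and output $v$. It may be time-varying, discontinuous or infinite-dimensional.

\begin{definition}\rm
\label{def1}
A controller achieves {\em robust global tracking} if the following holds.
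\begin{enumerate}
\item[{\bf T1}] For all $r,\epsilon>0$ there are $T,\bar d>0$ with this property. For every $t_0\ge0$, every controller state at $t_0$, every motor state with $|\lambda(t_0)|+|\omega(t_0)|\le r$, and every $d$ with $\|d\|_\infty\le\bar d$, solutions exist for all $t\ge t_0$ and
$$
|\theta(t)-\theta^*(t)|\le\epsilon,\quad\forall t\ge t_0+T .
$$
\item[{\bf T2}] Along nominal solutions, $v$ is bounded and $\liminf_{t\to\infty}|x(t)|>0$.
\end{enumerate}
\end{definition}

Property {\bf T1} gives exact asymptotic tracking when $d=0$. Since the controller state is arbitrary, it also requires the drive to recover by itself after any fault that corrupts its memory, such as a stored polarity. Property {\bf T2} is the steady-state counterpart of \cite[Assumption 2]{ORTetal}.

\begin{remark}\rm
\label{rem1}
The problem cannot be solved by simply plugging in an observer built on the electrical equations. Fix a constant $\theta$ and any current. Then $(\lambda,\theta)$ and $(\lambda-2\psi c,\theta+\pi)$ satisfy \eqref{flux} and $\dot\lambda=v-Ri$ with the same $v$ and $i$. For a small rotating current, both meet Assumptions 1--2 and condition C3 of \cite{ORTetal}, and no observer converges to both. Hence the global claim of \cite{ORTetal} cannot hold as stated at standstill. We will recover the polarity from the mechanical equation.
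\end{remark}

\section{Observability from a Single Voltage Step}
\label{sec3}

Consider a nominal solution on a compact interval $I$, with $\psi>0$. Suppose that $v$ is piecewise continuous and has a jump $[v]\ne0$, called a {\em step}, at an interior point of $I$. By \eqref{flux}, the slope of the current jumps there by $ca$, where $a=a_d+ja_q\neq0$ is given by
\begin{equation}
\label{jump}
[v]=c\,(L_da_d+jL_qa_q).
\end{equation}
The step is {\em regular} if $L_0=0$ or $|a_d|\ne|a_q|$. The solution is {\em idle} if $\omega\equiv0$ and $i_q$ is constant on $I$.

An idle solution determines neither $\psi$ nor the polarity, because changing them shifts the torque by a constant that can be charged to the load. However, an idle solution with a step has non-constant $i_d$ and satisfies $(\psi+L_0i_d)i_q=\tau_L$. If $L_0\ne0$ this forces $i_q=0$. Therefore
\begin{equation}
\label{idle}
\text{idle, with a step}\quad\Longrightarrow\quad L_0\tau_L=0 .
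\end{equation}

\begin{proposition}\rm
\label{pro1}
Assume that the nominal solution $\xi$ has a regular step and is not idle. Then:
\begin{enumerate}
\item[(a)] every nominal solution with the same $v$ and $i$ on $I$, whatever its resistance, load and positive magnet flux, coincides with $\xi$;
\item[(b)] the linearization of \eqref{nom} along $\xi$ is observable on $I$.
\end{enumerate}
\end{proposition}

\begin{prf}
Shifting time and rotating the frame, we place the step at $t=0$ with $\theta(0)=0$. The current is continuous and piecewise $C^1$, so
$$
i(t)=i(0)+a^\pm t+o(t)\quad(t\to0^\pm),\qquad a^+-a^-=a .
$$

{\em Step 1: a common identity.} In case (a), mark the second solution with the subscript $2$. Let $\delta:=\theta-\theta_2$, and define $\tilde\lambda,\tilde R,\tilde\psi,\tilde\tau_L$ as the analogous differences. Put
$$
W:=\tfrac{L_0}{2}(c^2-c_2^2),\qquad M:=\psi c-\psi_2c_2 .
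$$
In case (b), let $(\tilde\lambda,\delta,\dot\delta,\tilde R,\tilde\psi,\tilde\tau_L)$ solve the linearized equations with zero input and zero output, and put
$$
W:=jL_0c^2\delta,\qquad M:=(\tilde\psi+j\psi\delta)c .
$$
In both cases $\delta,W,M$ are $C^2$, $\tilde\lambda=W\bar i+M$, and
\begin{align}
&W\bar i+M+\tilde R\textstyle\int_0^t i=\text{const},\label{id1}\\
&J\ddot\delta+b\dot\delta=\im(\bar{\tilde\lambda}i)-\tilde\tau_L .\label{id2}
\end{align}
The derivative of \eqref{id1} jumps by $W(0)\bar a$ at $t=0$, so $W(0)=0$. The left side of \eqref{id1} is then the sum of the $C^2$ function $W\bar i(0)+M+\tilde Ri(0)t$ and of
$$
\big(\dot W(0)\,\overline{a^\pm}+\tfrac12\tilde Ra^\pm\big)t^2+o(t^2).
$$
The coefficient of $t^2$ must be the same on both sides of $0$. Thus
\begin{equation}
\label{second}
W(0)=0,\qquad 2\dot W(0)\bar a+\tilde Ra=0 .
\end{equation}

{\em Step 2: the case $L_0=0$.} Here $W=0$, so $\tilde R=0$ and $M$ is constant. Moreover, $\re(\bar Mc)$ is constant. Indeed, $|\psi c-M|=\psi_2$ in (a), and $\re(\bar Mc)=\tilde\psi$ in (b). If $M\ne0$, the continuous function $c$ takes at most two values and is therefore constant. Then $\psi i_q=\tau_L$ and the solution is idle, which is excluded. Hence $M=0$. This gives $\tilde\lambda=\tilde\psi=\delta=0$ and, by \eqref{id2}, $\tilde\tau_L=0$. From now on, $L_0\ne0$.

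{\em Step 3: resistance and speed.} In (b), $W(0)=0$ gives $\delta(0)=0$. In (a) it gives $c_2(0)=\pm1$. The model is invariant under $(\theta_2,\psi_2)\mapsto(\theta_2+\pi,-\psi_2)$, so we may take $\delta(0)=0$ at the price of allowing $\psi_2<0$. If we prove that $\tilde\psi=0$, it will follow that no such change was made.

Now $\dot W(0)=jL_0\dot\delta(0)$. Multiplying the second equation in \eqref{second} by $a$ and taking real parts gives $\tilde R(a_d^2-a_q^2)=0$. By regularity $\tilde R=0$, and then $\dot\delta(0)=0$. Consequently $\tilde\lambda\equiv M(0)=\tilde\psi$, and \eqref{id1}, \eqref{id2} become
\begin{align}
\delta\,(W_1\bar i+M_1)&=\tilde\psi\,(1-c),\label{id3}\\
J\ddot\delta+b\dot\delta&=\tilde\psi\im i-\tilde\tau_L .\label{id4}
\end{align}
Here $W=\delta W_1$ and $M=\tilde\psi c+\delta M_1$. The factors are smooth functions of $(\theta,\delta)$ satisfying
$$
W_1=jL_0c^2+O(\delta),\qquad M_1=j\psi_2c+O(\delta),
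$$
where $\psi_2:=\psi$ in case (b).

If $\tilde\psi\ne0$, \eqref{id3} shows that $c=1+O(\delta)$ on all of $I$. Since $\re(1-c)=\frac12|1-c|^2$, the real part of \eqref{id3} then reads $L_0\delta\im i=O(\delta^2)$. Let $Z$ be the closure of $\{t\in I:\delta(t)\ne0\}$. We have shown that, if $\tilde\psi\ne0$,
\begin{equation}
\label{key}
|1-c|\le C|\delta|\ \text{ on } I,\qquad|\im i|\le C|\delta|\ \text{ on } Z .
\end{equation}

{\em Step 4: $\ddot\delta(0)=0$.} Suppose not. Then $\delta=O(t^2)$, and $\delta\ne0$ for small $t\ne0$. We claim that $\tilde\psi(1-c)/\delta$ extends to a function that is differentiable at $0$.

This is trivial if $\tilde\psi=0$. Otherwise \eqref{key} shows that $1-c$ and $\im i$ are $O(t^2)$, and hence so are $i_q=\im(\bar ci)$ and $\tau=xi_q$. By \eqref{sys} and \eqref{id4}, $\ddot\theta$ and $\ddot\delta$ are differentiable at $0$. So $1-c$ and $\delta$ have two-sided expansions of the form $\alpha t^2+\beta t^3+o(t^3)$, with $\alpha\ne0$ for $\delta$, and the claim follows.

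As $W_1\ne0$ near $0$, \eqref{id3} now shows that $i$ is differentiable at $0$. This contradicts $a\neq0$.

{\em Step 5: magnet flux and load.} Suppose that $\tilde\psi\ne0$. If $Z\ne\emptyset$, let $t'$ be a point of $Z$ nearest to $0$. Then $\delta=\dot\delta=\ddot\delta=0$ at $t'$. This follows from Steps 3 and 4 if $t'=0$, and from the vanishing of $\delta$ between $0$ and $t'$ otherwise. By \eqref{key} and \eqref{id4}, $\tilde\tau_L=0$, and therefore
$$
|\ddot\delta|\le C(|\delta|+|\dot\delta|)
$$
on $Z$. The inequality is trivial outside $Z$, so Gronwall's lemma gives $\delta\equiv0$, a contradiction. Thus $Z=\emptyset$. But then $c\equiv1$ by \eqref{key}, and $i_q$ is constant by \eqref{id4}, so the solution is idle, which is excluded.

We conclude that $\tilde\psi=0$. Evaluating \eqref{id4} at $0$ gives $\tilde\tau_L=0$, and then $\delta\equiv0$.
\end{prf}

\section{Main Result}
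\label{sec4}

Proposition~\ref{pro1} asks for a corner in the current, but not for a large or a fast signal. We place the corners on the curve of constant torque. Choose a $d$-axis current reference
\begin{equation}
\label{idstar}
i_d^*(t)=i_0(t)+I_p\,{\rm tri}(t/T_p),
\end{equation}
where ${\rm tri}$ is the triangular wave of unit period and amplitude, $I_p,T_p>0$, and $i_0$ is bounded together with its first two derivatives. We ask that $x^*:=\psi+L_0i_d^*$ satisfies, for some $\kappa>0$,
\begin{equation}
\label{margin}
x^*\ge\kappa,\qquad (x^*)^2\ge|L_0\tau^*|+\kappa,
\end{equation}
for all $t\ge0$ and $p\in\cP$. This does not restrict the motor. It is automatic if $L_0=0$, and otherwise it holds for any constant $i_0$ with $L_0i_0$ large enough. For $i_0=0$ and small $I_p$ it amounts to the usual condition $|L_0i|<\psi$ of \cite{ORTetal}, imposed with a margin along the reference.

\begin{proposition}\rm
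\label{pro2}
Under Assumptions \ref{ass1} and \ref{ass2}, robust global tracking is achievable {\em if and only if} at least one of the following conditions holds.
\begin{enumerate}
\item[{\bf C1}] The reference keeps moving: for some $T_e,\mu>0$,
$$
\int_t^{t+T_e}\omega^*(s)^2ds\ge\mu,\quad\forall t\ge0 .
$$
\item[{\bf C2}] The motor is salient and loaded: $L_0\ne0$ and $0\notin\cT$.
\end{enumerate}
In that case, for every $i_d^*$ verifying \eqref{idstar}, \eqref{margin}, there are a finite-dimensional controller, with uniformly bounded voltage and an estimate $\hat\xi$, and constants $m,\varrho,\bar d>0$ such that the error
$$
\begin{aligned}
E:={}&|\theta-\theta^*|+|\omega-\omega^*|+|\tau-\tau^*|\\
&+|i_d-i_d^*|+|\hat\xi-\xi|
\end{aligned}
$$
satisfies
\begin{equation}
\label{main}
E(t)\le m\,n_0\,e^{-\varrho(t-t_0)}+m\|d\|_\varrho^{[t_0,t]},
\end{equation}
where $n_0:=1+|\lambda(t_0)|^2+|\omega(t_0)|$. This holds for all $t\ge t_0\ge0$, all initial states of the motor and the controller, and all $d$ with $\|d\|_\infty\le\bar d$.
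\end{proposition}

Necessity is proved in Section~\ref{sec5}. In the rest of this section we assume {\bf C1} or {\bf C2}. We fix a compact neighborhood $\cP^+$ of $\cP$ on which $R,\psi>0$ and \eqref{margin} holds with a smaller $\kappa$. In case {\bf C2} we also require $\tau_L\neq0$ on $\cP^+$.

\subsection{The controller}

Take any gains $k_p>0$ and $k_d,k\ge0$. For a state $\xi$ with $p\in\cP^+$, and with $\theta$ regarded as a {\em real} number, define
$$
\begin{aligned}
\tau^r&:=\tau^*-k_p\tanh(\theta-\theta^*)-k_d\tanh(\omega-\omega^*),\\
i^r&:=c\,(i_d^*+j\tau^r/x^*),\qquad \lambda^r:=\cL(\theta)i^r+\psi c .
\end{aligned}
$$
These functions of $(\xi,t)$ and their first derivatives are bounded, and they do not depend on $\lambda$. The underlying field-oriented law and its error are
$$
\begin{aligned}
u(\xi,t,y)&:=\partial_t\lambda^r+\partial_\xi\lambda^rf(\xi)+Ri^r+k(i^r-y),\\
e(\xi,t)&:=(\lambda-\lambda^r,\ \theta-\theta^*,\ \omega-\omega^*).
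\end{aligned}
$$
For $r_K>0$ let
$$
K(t):=\{\xi:\ p\in\cP^+,\ |e(\xi,t)|\le r_K\},\quad \cK:=\bigcup_{t\ge0}K(t).
$$
All coordinates except $\theta$ are bounded on $\cK$. The controller has two modes.

{\bf Tracking mode.} With the Jacobians $A:=\partial_\xi f(\hat\xi)$ and $H:=\partial_\xi h(\hat\xi)$,
\begin{equation}
\label{ctrl}
\begin{aligned}
v&=u(\hat\xi,t,y),\\
\dot{\hat\xi}&=f(\hat\xi)+Bv+G\,(y-h(\hat\xi)),\\
\dot S&=-\gamma S-A^\top S-SA+H^\top H,\\
G&=S_+^{-1}H^\top .
\end{aligned}
\end{equation}
Here $S_+$ is obtained from the symmetric matrix $S$ by raising to $s_0>0$ the eigenvalues that are smaller than $s_0$. We take $\gamma\ge1+2\sup_\cK\|A\|$. By variation of constants, the set
\begin{equation}
\label{Sset}
0\le S\le\big(\sup\nolimits_\cK\|H\|^2\big)I_7
\end{equation}
is then invariant. A tracking phase ends, and a test begins, as soon as $|y-h(\hat\xi)|>\rho$ or $\hat\xi\notin K(t)$.

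{\bf Test mode.} Take any $v_s,T_s>0$. A test lasts $T_s$, and $\hat\xi$ and $S$ are frozen meanwhile. In terms of the elapsed time, and with $0<\Delta<T_s/2$, the voltage is
$$
v=\begin{cases}
v_s&\text{on }[T_s/2-\Delta,\,T_s/2),\\
v_se^{j\pi/3}&\text{on }[T_s/2,\,T_s/2+\Delta),\\
0&\text{otherwise.}
\end{cases}
$$
This is the basic pattern of space-vector modulation. The signal $y$ is sampled at finitely many instants. A precomputed {\em table} lists, for a finite set $\cN$ of initial states, the nominal current at these instants and the nominal final state. At the end of the test, the controller selects the first entry whose samples are closest to the measured ones in the maximum norm. It sets $\hat\xi$ equal to the final state of that entry, with $\hat\theta$ within $\pi$ of $\theta^*$, sets $S=0$, and resumes tracking.

The initial mode, timer and stored samples are arbitrary, as are $\hat\xi\in\cK$ and $S$ in \eqref{Sset}. Complete tests last $T_s$, so switchings do not accumulate. The voltage is uniformly bounded, since in tracking mode $\hat\xi\in\cK$ and $|y-h(\hat\xi)|\le\rho$.

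\noindent{\bf Caveat} The parameters $k_p,k_d,k,v_s,T_s$ are free, and $I_p,T_p$ are limited only by \eqref{margin}. The others are fixed below in the order $\Delta$, $r_K$, $\gamma$, $s_0$, $\rho$, table. Some of them, as well as $\bar d$, come from compactness arguments, and we do not estimate their size.

\subsection{Four auxiliary lemmas}

The first lemma shows that a wrong estimate cannot make the motor run away.

\begin{lemma}\rm
\label{lem1}
Let $\|d\|_\infty\le1$, and let $\rho$ be such that
\begin{equation}
\label{rho1}
\rho\,\sup\|\partial_\xi\lambda^r\|\,\sup\|G\|\le1 .
\end{equation}
There are $C_0,\sigma_0>0$, independent of $\Delta,r_K,\gamma,s_0,\rho$ and of the table, such that
\begin{equation}
\label{abs}
|\lambda(t)|^2+|\omega(t)|\le C_0\big(1+n_0e^{-\sigma_0(t-t_0)}\big).
\end{equation}
\end{lemma}

\begin{prf}
Let $\lambda^a:=\lambda^r(\hat\xi,t)$ in tracking mode and $\lambda^a:=0$ in test mode. Since $\partial_\xi\lambda^rB=0$, in tracking mode
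$$
\begin{aligned}
\dot\lambda-\dot\lambda^a={}&-(R+k)i+(\hat R+k)i^r+d_v-kd_i\\
&-\partial_\xi\lambda^rG\,(y-h(\hat\xi)).
\end{aligned}
$$
In test mode, $\dot\lambda-\dot\lambda^a=-Ri+v+d_v$. All terms except the multiples of $i$ have bounds independent of the listed parameters, and the same is true of $\lambda^a$ and of $i-\cL^{-1}(\theta)(\lambda-\lambda^a)$. Hence, between switchings,
$$
\tfrac{d}{dt}|\lambda-\lambda^a|\le-\sigma_1|\lambda-\lambda^a|+C,
$$
with $\sigma_1:=R_{\min}/\max\{L_d,L_q\}$. The jumps of $\lambda^a$ are bounded, and at most four occur in any interval of length $T_s$. Summing a geometric series we get $|\lambda(t)|\le|\lambda(t_0)|e^{-\sigma_1(t-t_0)}+C$. Finally, $|\tau|\le C(1+|\lambda|^2)$ and $b>0$, so the mechanical equation gives \eqref{abs}.
\end{prf}

Thus solutions exist for all time, and
$$
\xi(t)\in\cB:=\{\xi:\ |\lambda|^2+|\omega|\le2C_0,\ p\in\cP\}
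$$
for all $t\ge t_B:=t_0+\sigma_0^{-1}\log n_0$. The nominal solutions on $[0,T_s]$ that start in $\cB$ and have $|v|\le v_s$ stay in a compact set $\cB'$, with $p\in\cP$, that does not depend on $\Delta$. We fix $\Delta$ so that
\begin{equation}
\label{Delta}
2\Delta\max\nolimits_{\cB'}|\omega|<\pi/3 .
\end{equation}

\begin{lemma}\rm
\label{lem2}
For every $\epsilon>0$ there are a table with $\cN\subset\cB$ and $\bar d>0$ such that, if $\|d\|_\infty\le\bar d$, every complete test that begins with $\xi\in\cB$ ends with $\hat\xi\in\cB'$ and $|\hat\xi-\xi|\le\epsilon$.
\end{lemma}

\begin{prf}
Consider a nominal test starting in $\cB$. Its three steps have directions $0$, $2\pi/3$ and $\pi/3$ modulo $\pi$. By \eqref{jump}, a step that is not regular lies on one of the two lines spanned by $c(L_d\pm jL_q)$, which are attached to the rotor. If no step were regular, two of them would lie on the same line. The rotor would then turn by at least $\pi/3$ between them, contradicting \eqref{Delta}. Moreover, the solution is not idle, for otherwise all the steps would be parallel to the constant vector $c$.

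By Proposition~\ref{pro1}(a), the continuous map from the initial state in $\cB$ to the current in $C([0,T_s])$ is injective. As $\cB$ is compact, there is $\nu>0$ such that two such solutions whose currents are uniformly $4\nu$-close have final states that are $\epsilon/2$-close.

These currents have a common Lipschitz constant. Choose the sampling instants so that the uniform distance between any two of them exceeds their sampled distance by at most $\nu$. Choose $\cN$ so that each of them is $\nu$-close to the current of an entry. Choose $\bar d$ so that the disturbance changes $y$ by at most $\nu$ and the final state by at most $\epsilon/2$. The samples of the selected entry are then $2\nu$-close to the measured ones. Its current is therefore uniformly $4\nu$-close to the nominal current of the true initial state, which proves the claim.
\end{prf}

In tracking mode the estimate behaves like a motor under full-state feedback, driven by the innovation:
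\begin{equation}
\label{pert}
\dot{\hat\xi}=f(\hat\xi)+Bu(\hat\xi,t,h(\hat\xi))+w,
\end{equation}
where $w:=(G-kB)(y-h(\hat\xi))$. We write $\hat e:=e(\hat\xi,t)$.

\begin{lemma}\rm
\label{lem3}
Consider \eqref{pert} with $\hat p\in\cP^+$.
\begin{enumerate}
\item[(a)] For every $r$ there is $r'$ such that, if $w=0$ and $|\hat e(s)|\le r$, then $|\hat e(t)|\le r'$ for all $t\ge s$.
\item[(b)] For every $r_K$ there are $C,\sigma>0$ such that, if $|\hat e|\le r_K$ on $[s,t]$, then
$$
|\hat e(t)|\le Ce^{-\sigma(t-s)}+C\|w\|_\sigma^{[s,t]} .
$$
\end{enumerate}
\end{lemma}

\begin{prf}
Drop the hats and write $e=(e_\lambda,e_\theta,e_\omega)$. For $w=0$,
$$
\begin{aligned}
\dot e_\lambda&=-(R+k)\cL^{-1}(\theta)e_\lambda,\qquad\dot e_\theta=e_\omega,\\
J\dot e_\omega&=-be_\omega-k_p\tanh e_\theta-k_d\tanh e_\omega+\tau-\tau^r .
\end{aligned}
$$
Since $\tau^r=\im(\overline{\lambda^r}i^r)$, we have $|\tau-\tau^r|\le C|e_\lambda|(1+|e_\lambda|)$, which decays exponentially. The radially unbounded function $V_0:=\frac J2e_\omega^2+k_p\log\cosh e_\theta$ satisfies
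$$
\dot V_0\le-be_\omega^2+|e_\omega|\,|\tau-\tau^r| .
$$
So $\sqrt{V_0}$ grows by at most $C\int|\tau-\tau^r|$, which proves (a).

On the ball $|e|\le r_K$, both $\log\cosh e_\theta$ and $e_\theta\tanh e_\theta$ are comparable to $e_\theta^2$. For small $\beta>0$, Young's inequality shows that $U:=V_0+\beta e_\theta e_\omega+|e_\lambda|^2/\beta$ is comparable to $|e|^2$ and satisfies $\dot U\le-|e|^2/C$ on this ball. The input $w$ adds $O(|w|)$ to $\dot e$. Hence $\dot U\le-4\sigma U+C|w|^2$ for some $\sigma>0$, and (b) follows.
\end{prf}

Every test ends with $\hat\xi\in\cB'$ and $|\hat\theta-\theta^*|\le\pi$. Hence it ends with $|\hat e|\le r$, for some $r$ that does not depend on the table. We fix $r_K:=r'+1$, with $r'$ given by Lemma~\ref{lem3}(a), and then we fix $\gamma$.

The last lemma is where {\bf C1} and {\bf C2} enter. It says that an estimate that follows the reference and explains the measurements must be right. Set $T_o:=2T_p+T_e$, with $T_e:=0$ if only {\bf C2} holds.

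\begin{lemma}\rm
\label{lem4}
There is a choice of $s_0>0$ such that, for every $\epsilon>0$, there is $\eta\in(0,1)$ with the following property. If $[t-T_o,t]$ lies in a tracking phase, and on this interval $\xi\in\cB$ and
$$
\max\{|\hat e|,\ |y-h(\hat\xi)|,\ |d|\}\le\eta,
$$
then $S(t)\ge s_0I_7$ and $|\hat\xi(t)-\xi(t)|\le\epsilon$. Neither $s_0$ nor $\eta$ depends on $\rho$ or on the table.
\end{lemma}

\begin{prf}
Call a path {\em ideal} if $e\equiv0$ and $p\in\cP^+$ is constant. Take all ideal paths on intervals of length $T_o$, shift them to $[0,T_o]$, and let $\cH$ be their closure in the uniform topology. By the Arzel\`a--Ascoli theorem, $\cH$ is compact.

Let $\zeta\in\cH$. Along a sequence of ideal paths tending to $\zeta$, we may assume that $p$ and the phase of the triangular wave converge, and that the shifts of $\theta^*$ and $i_0$ converge in $C^3$ and $C^1$, respectively. So, along $\zeta$, the current $i_d$ is a $C^1$ function plus a triangular wave, the torque $\tau=J\dot\omega+b\omega+\tau_L$ is $C^1$, and $i_q=\tau/x$. Thus $\zeta$ is a nominal solution for the piecewise continuous voltage $v_\zeta:=\dot\lambda+Ri$. At an interior corner of the wave it has a step with
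$$
a=a_d\,\big(1-jL_0\tau/x^2\big),\qquad a_d\ne0,
$$
which is regular by \eqref{margin}. Furthermore, $\zeta$ is not idle. Under {\bf C1} this is because $\int_0^{T_o}\omega^2\ge\mu$, and under {\bf C2} it follows from \eqref{idle}. Hence Proposition~\ref{pro1} applies to $\zeta$.

For a continuous path $\zeta$ on $[0,T_o]$, evaluate $A$ and $H$ along it, let $\Phi$ be the transition matrix of $A$, and put
$$
\cG[\zeta]:=\int_0^{T_o}\!e^{\gamma(s-T_o)}\Phi^\top(s,T_o)H^\top H\Phi(s,T_o)\,ds .
$$
This matrix depends continuously on $\zeta$, and it is positive definite on $\cH$ by Proposition~\ref{pro1}(b). Choose $s_0$ so that $\cG\ge2s_0I_7$ on $\cH$.

Suppose that the claim fails along a sequence $\eta_n\to0$, and shift the intervals to $[0,T_o]$. The estimate $\hat p_n$ varies by $O(\eta_n)$, so $\hat\xi_n$ is within $O(\eta_n)$ of an ideal path. Passing to a subsequence, $\hat\xi_n\to\zeta\in\cH$ uniformly. Integrating the equation of $\hat\lambda_n$ in \eqref{ctrl} shows that $\int_0^sv_n\to\int_0^sv_\zeta$, uniformly in $s$.

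The true states $\xi_n$ lie in $\cB$ and are uniformly Lipschitz, so a further subsequence converges uniformly. By the integral form of \eqref{sys}, the limit is a nominal solution with voltage $v_\zeta$, and its current is $h(\zeta)$. By Proposition~\ref{pro1}(a) it equals $\zeta$, so $\hat\xi_n-\xi_n\to0$. Finally,
$$
S_n(T_o)\ge\cG[\hat\xi_n]\to\cG[\zeta]\ge2s_0I_7 .
$$
Both conclusions thus hold for large $n$, a contradiction.
\end{prf}

\subsection{Proof of sufficiency in Proposition~\ref{pro2}}

Let $\tilde\xi:=\hat\xi-\xi$. We count the {\em age} of a tracking phase from its beginning or from $t_B$, whichever is later. The constant $\bar d\le1$ is decreased, and $\sigma$ is taken smaller, as needed.

{\em Step 1: local contraction.} In tracking mode, if $\xi\in\cB$ and $S\ge s_0I_7$, then
$$
\dot{\tilde\xi}=(A-S^{-1}H^\top H)\tilde\xi+O(|\tilde\xi|^2+|d|).
$$
The function $V:=\tilde\xi^\top S\tilde\xi$ is comparable to $|\tilde\xi|^2$, and
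$$
\dot V=-\gamma V-|H\tilde\xi|^2+O(|\tilde\xi|^3+|\tilde\xi||d|).
$$
So there is $\epsilon_1\in(0,1)$ such that $\dot V\le-\frac\gamma2V+C|d|^2$ whenever, in addition, $|\tilde\xi|\le\epsilon_1$. If these conditions hold on $[s,t]$, then
\begin{equation}
\label{ekf}
|\tilde\xi(t)|\le Ce^{-\sigma(t-s)}+C\|d\|_\sigma^{[s,t]} .
\end{equation}

{\em Step 2: a long tracking phase never ends.} Take $\eta$ from Lemma~\ref{lem4} with $\epsilon=\epsilon_1$, and let $\bar d\le\eta$. In tracking mode $|w|\le C\rho$. By Lemma~\ref{lem3}(b), we can choose $\rho\le\eta$ verifying \eqref{rho1}, and $T_1>T_o$, such that $|\hat e|\le\eta$ from age $T_1-T_o$ on. Lemma~\ref{lem4} then gives $S\ge s_0I_7$ and $|\tilde\xi|\le\epsilon_1$ from age $T_1$ on. Therefore \eqref{ekf} holds from that age, for as long as the phase lasts.

Note that $|y-h(\hat\xi)|\le C|\tilde\xi|+\bar d$. By \eqref{ekf}, there are $T_2>T_1$ and $\bar d$ such that, from age $T_2$ on, this bound is at most $\rho/2$ and $|\tilde\xi|$ is at most half the distance from $\cP$ to the complement of $\cP^+$. Also, $|\hat e|\le\eta<r_K$. All the conditions for staying in tracking mode thus hold with a margin. By continuity, a phase that reaches age $T_2$ never ends.

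{\em Step 3: a complete test is followed by a long phase.} Take the table of Lemma~\ref{lem2} for an accuracy $\epsilon_2$, and consider the phase that follows a complete test begun at or after $t_B$. While it lasts, $|\dot{\tilde\xi}|\le C(|\tilde\xi|+|d|)$, because $G$ is bounded and $v$ cancels. Hence, up to age $T_2$,
$$
|\tilde\xi|+|y-h(\hat\xi)|+|w|\le C(\epsilon_2+\bar d),
$$
with $C$ independent of the table. By Gronwall's lemma, $\hat\xi$ stays within $C(\epsilon_2+\bar d)$ of the solution of \eqref{pert} with $w=0$ and the same initial state. That solution has $p\in\cP$ and $|e|\le r_K-1$. For small $\epsilon_2$ and $\bar d$ no exit condition is met, and the phase reaches age $T_2$. This fixes the table and $\bar d$.

{\em Step 4: conclusion.} A test in progress at $t_B$ ends within $T_s$. The first tracking phase after $t_B$ either reaches age $T_2$, or is followed by a complete test, to which Step 3 applies. So, from
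$$
t_1:=t_B+2T_s+2T_2
$$
on, the controller is in a tracking phase of age at least $T_2$ that never ends. There, $|w|\le C(|\tilde\xi|+|d|)$. Moreover, $E\le C(|\hat e|+|\tilde\xi|)$, because the tracking errors in $E$ are Lipschitz functions of the state that vanish when $e=0$. Put $\varrho:=\min\{\sigma,\sigma_0\}$. From \eqref{ekf} and Lemma~\ref{lem3}(b),
$$
E(t)\le Ce^{-\varrho(t-t_1)}+C\|d\|_\varrho^{[t_0,t]},\qquad t\ge t_1 .
$$
For $t\le t_1$, \eqref{abs} and $\hat\xi\in\cK$ give
$$
E(t)\le Ce^{-\varrho(t-t_1)}+Cn_0e^{-\varrho(t-t_0)} .
$$
Since $e^{\varrho(t_1-t_0)}\le Cn_0$, we obtain \eqref{main}. This implies {\bf T1}. Property {\bf T2} follows from the voltage bound, $i_d-i_d^*\to0$ and \eqref{margin}. \hfill$\Box$

In particular, at most one test begins after $t_B$. From $t_1$ on, the single law \eqref{ctrl} governs the motor at every speed of the reference, with no transition between a low-speed and a high-speed estimator.

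\section{Necessity of the Excitation Condition}
\label{sec5}

We now show that, when {\bf C1} and {\bf C2} both fail, a controller that does its job loses all evidence of the polarity.

\begin{prf}[Proof of necessity in Proposition~\ref{pro2}]
Suppose that a controller satisfies {\bf T1} and {\bf T2}, and consider a nominal closed-loop solution. Since $v$ is bounded and $R,b>0$, the signals $\lambda,i,\omega$ are bounded. Then $\tau$ and $\dot\omega$ are Lipschitz. By {\bf T1}, $\theta-\theta^*$ tends to a multiple of $2\pi$. Applying Barbalat's lemma twice,
\begin{equation}
\label{barb}
\omega-\omega^*\to0,\qquad\tau-\tau^*\to0 .
\end{equation}

If {\bf C2} fails, we can take the load of this solution so that $L_0\tau_L=0$. If {\bf C1} fails, there are $t_n\ge0$ with $\int_{t_n}^{t_n+2n}(\omega^*)^2\le1/n$. By Assumption~\ref{ass2}, $\omega^*$ and $\dot\omega^*$ tend to zero uniformly on $I_n:=[t_n+n,t_n+2n]$. By \eqref{barb}, so do $\omega$ and $\tau-\tau_L$. It follows that
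\begin{equation}
\label{small}
\sup\nolimits_{I_n}\big(|\omega|+|\psi i_q-\tau_L|\big)\to0 .
\end{equation}
Indeed, $\tau=\psi i_q$ if $L_0=0$, while if $\tau_L=0$ then $i_q=\tau/x\to0$ by {\bf T2}.

Consider now the mirror path
$$
\xi^\circ:=(\lambda-2\psi c,\ \theta+\pi,\ \omega,\ R,\ \psi,\ -\tau_L),
$$
whose parameters lie in $\cP$. It has the same current as $\xi$, and its torque is $\tau-2\psi i_q$. Hence it solves \eqref{sys} with the same $v$ and $y$, and with
$$
d_v=-2j\psi\omega c,\quad d_\tau=2(\psi i_q-\tau_L),\quad d_p=d_i=0 .
$$
Together with the original trajectory of the controller, it is a closed-loop solution on $I_n$. Its initial motor state is bounded independently of $n$. Its disturbance, extended by zero outside $I_n$, tends to zero by \eqref{small}. For large $n$, {\bf T1} with $\epsilon=1$ says that its position error at the end of $I_n$ is at most $1$. But this error tends to $\pi$, a contradiction.
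\end{prf}

The proof uses only the uncertainty in the polarity and in the sign of the load. Knowing $R$, $\psi$ and $|\tau_L|$ therefore does not help. On the other hand, the obstruction concerns only {\em exact} tracking.

\begin{corollary}\rm
Under Assumptions \ref{ass1} and \ref{ass2} alone, for every $\epsilon>0$ there are a controller with bounded voltage and $m,\varrho,\bar d>0$ such that, for all initial states and $\|d\|_\infty\le\bar d$,
$$
|\theta(t)-\theta^*(t)|\le\epsilon+m\,n_0e^{-\varrho(t-t_0)}+m\|d\|_\varrho^{[t_0,t]} .
$$
\end{corollary}

\begin{prf}
If $\epsilon\Omega>\|\omega^*\|_\infty$, the reference $\theta^*+\epsilon\sin\Omega t$ satisfies Assumption~\ref{ass2} and {\bf C1}. Apply Proposition~\ref{pro2} to it.
\end{prf}

Our controller probes forever, although as weakly as desired. This too is unavoidable at a set point, when the load ranges over an interval. The argument is a closed-loop version of the confusion between angle and load noted in \cite{JEBetal}.

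\begin{proposition}\rm
\label{pro3}
Let Assumption~\ref{ass1} hold, let $\theta^*$ be constant, and let $\tau_L$ be an interior point of $\cT$. Under any controller that achieves robust global tracking, the current of a nominal solution with load $\tau_L$ has no limit.
\end{proposition}

\begin{prf}
Suppose that $i\to i_\infty$. Then $\lambda\to\lambda_\infty$, and $\im(\bar\lambda_\infty i_\infty)=\tau_L$ by \eqref{barb}. For $\delta\ne0$, let $\lambda_\infty+\ell$ be the flux that \eqref{flux} assigns to the angle $\theta^*+\delta$ and the current $i_\infty$. If $\delta$ is small, then $\tau_L^\circ:=\tau_L+\im(\bar\ell i_\infty)$ belongs to $\cT$.

The path $(\lambda+\ell,\theta+\delta,\omega,R,\psi,\tau_L^\circ)$ has current $i^\circ\to i_\infty$ and torque $\tau^\circ\to\tau_L^\circ$. It solves \eqref{sys} with the same $v$ and $y$, with $d_p=0$, and with
$$
d_i=i-i^\circ,\quad d_v=-Rd_i,\quad d_\tau=\tau-\tau_L-\tau^\circ+\tau_L^\circ .
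$$
These disturbances tend to zero, while the position error tends to $|\delta|$. This contradicts {\bf T1} with $\epsilon=|\delta|/2$ and large $t_0$.
\end{prf}

\section{Concluding Remarks and Future Research}
\label{sec6}

Under Assumptions \ref{ass1} and \ref{ass2}, robust global sensorless tracking, in the sense of Definition~\ref{def1}, is possible exactly when the reference keeps moving or the motor is both salient and loaded. At standstill the two properties play different roles. Saliency exposes the rotor axis at each corner of the current. The load exposes the polarity, because a current that moves along the constant-torque curve of one polarity would shake a rotor of the other. Thus neither magnetic saturation nor steady-state motion is needed to tell the two poles apart.

The result establishes what is achievable, and we have not tested the controller in simulations or experiments. The table may be large, and the tolerated disturbance level may be small, particularly for light loads or weak probing. The following questions remain open.
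\begin{itemize}
\item To quantify $\bar d$ in terms of $I_p$, $T_p$ and $L_0\tau_L$, and to replace the table with a closed-form estimate.
\item To allow unknown inductances and inertia, or zero friction.
\item To determine what is gained at unloaded standstill by magnetic saturation, or by currents that cancel the active flux. Both are outside the scope of our necessity proof.
\end{itemize}

\end{document}
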